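\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PL}{\mathcal{P}_L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Tight Weight Bounds for Exact Memorization\\ by Two-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A two-layer ReLU network needs total weight of order at least $\sqrt{n/d}$ to fit $n$ random signs on Gaussian points in $\R^d$. Training with weight decay seeks the minimum weight itself, a problem that is NP-hard in the worst case. We determine this minimum for $d\ll n\ll d^2$. It equals $(c_\star+o(1))\sqrt{n/d}$, where $c_\star=\Gamma(1/4)^2/(2\pi)\approx 2.092$. We also give a polynomial time algorithm that comes within a factor $1+\eps$ of this weight, fits the data exactly, and uses $\mathcal{O}((n/d)\log^2 n)$ neurons. The algorithm works for all labelings, so no signs are asymptotically more costly than random ones. It follows that on random data the weight decay objective can be minimized to within a factor $1+\eps$ in polynomial time. The formula fails once $n\gg d^2$.
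\end{abstract}

\section{Introduction}

Neural networks are routinely trained until they fit their data exactly, and they can do so even when the labels are pure noise. A classical way to measure the cost of such memorization is to count neurons: about $n/d$ of them suffice for $n$ generic points in $\R^d$ \cite{baum}. For a wide network, however, the size of the weights is the more informative quantity:
\begin{itemize}
\item In generalization bounds, the total weight controls capacity at every width \cite{bartlett}.
\item In training with weight decay, it is exactly the quantity being penalized \cite{nts}.
\item In classification, it is the norm implicitly minimized by gradient flow on infinitely wide two-layer networks \cite{cb}.
\end{itemize}
Two questions arise. How much weight does memorization require? And can a network of that weight be found efficiently?

Earlier work answers these questions only up to large factors. In \cite{belm}, the authors pose the problem of memorizing with optimal size and optimal weight. In our normalization, they prove a lower bound of order $\sqrt{n/d}$ on the weight, and match it up to logarithmic factors with a network that fits the labels approximately. Their exact fit is heavier by a polynomial factor. In \cite{ahs}, exact interpolants of weight about $n/d$ are used to study the learning of parities. On the computational side, the training problem is equivalent to a convex program of size exponential in $d$ \cite{pe}, and it is NP-hard to solve to within a small constant relative error \cite{wp}. In \cite{kp}, the authors obtain an $\mathcal{O}(\sqrt{\log n})$ approximation in polynomial time for Gaussian data with $n$ proportional to $d$.

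In this paper we (a) find the minimum weight, including its constant, for $d\ll n\ll d^2$, (b) attain it up to a factor $1+\eps$ in polynomial time, with an exact fit and nearly the fewest possible neurons, and (c) show that the constant is larger for $n\gg d^2$. Our main result is that centered, bounded labels $y$ that are independent of the inputs cost
\[
\frac{c_\star\|y\|+o(\sqrt n)}{\sqrt d},\qquad c_\star=\frac{\Gamma(1/4)^2}{2\pi}.
\]
The number $1/c_\star$ is the ground state energy of a spherical spin glass associated with the ReLU.

Our construction builds each neuron from small increments. This idea comes from the spin glass algorithms of Subag \cite{subag} and Montanari \cite{montanari}. It was applied to random systems of equations in \cite{ms}, and to projections of a Gaussian point cloud in \cite{mz}, where the variance of each projected point is steered over time. The results of \cite{mz} describe the empirical distribution of a projection, whereas interpolation requires control of every point. We obtain this control from a version of ellipsoid fitting in which the radius of each point is prescribed. The case of equal radii was treated in \cite{bmmp,hkpx,tw}. Our lower bound rests on the zero temperature Parisi formula \cite{cs,jt}.

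Section \ref{sec:prelim} sets up the problem and collects the results we quote. Section \ref{sec:upper} constructs the network. Section \ref{sec:lower} proves the matching lower bound and treats training with weight decay. Section \ref{sec:conc} concludes.

\subsection{Notations}

The inputs $x_1,\dots,x_n$ are i.i.d.\ $\mathcal{N}(0,I_d)$ and form the rows of $X$. We write $f(X)$ for the vector $(f(x_i))_{i\le n}$. The labels $y$ have mean $\bar y$, and $y^\circ=y-\bar y\mathbf 1$. We let $d\to\infty$ with $n=n(d)$, and put $\theta=\sqrt{d/n}$. The relation $a\ll b$ means $a/b\to0$, and ``w.h.p.'' means with probability tending to one. The letters $C,c$ denote absolute constants. The symbols $\mathcal{O}$, $o$ and $o_P$ may depend on fixed parameters such as $\eps$, but never on the labels or on the index of a data point.

An unmarked norm is Euclidean. The operator, Frobenius and nuclear norms are $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere. We write $\sigma(s)=\max(s,0)$, $g$ for a standard normal variable, and $\varphi_v$ for the density of $\mathcal{N}(0,v)$. Running times count operations on real numbers, including Gaussian sampling and eigendecomposition. Finally,
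\begin{equation}\label{eq:kappa}
\gamma(q)=\frac{1}{\sqrt{2\pi}\,(1-q^2)^{1/4}},\qquad
\kappa=\int_0^1\gamma(q)\,dq=\frac{2\pi}{\Gamma(1/4)^2}\approx0.478,\qquad c_\star=\frac1\kappa .
\end{equation}

\section{Preliminaries}\label{sec:prelim}

We first describe the weight of a network as an atomic norm, and then state the known results that the proofs use.

\subsection{Neurons as atoms}

A network of width $m$ and its \emph{weight} are
\[
f(x)=a_0+\sum_{j=1}^m a_j\,\sigma(\ip{w_j}{x}+b_j),\qquad W(f)=\sum_{j=1}^m|a_j|\,\|w_j\| .
\]
The weight decay penalty $\frac12\sum_{j\ge1}(a_j^2+\|w_j\|^2)$ is at least $W(f)$, with equality after rescaling each neuron \cite{nts}. We say that $f$ \emph{interpolates} $y$ if $f(X)=y$. Modulo constants, the least weight of an interpolant is an atomic norm in the sense of \cite{crpw}, whose atoms are the signed outputs of neurons with $\|w\|=1$. For $\lambda\in\R^n$ with $\sum_i\lambda_i=0$, the dual norm is
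\[
\|\lambda\|_\A^*=\sup_{\|w\|=1,\ b\in\R}\Big|\sum_i\lambda_i\,\sigma(\ip{w}{x_i}+b)\Big| .
\]
Since $\sigma$ is positively homogeneous, summing over the neurons of any network gives
\begin{equation}\label{eq:duality}
\ip{\lambda}{f(X)}\le W(f)\,\|\lambda\|_\A^* .
\end{equation}

\subsection{Ground states and random matrices}

\begin{proposition}[\cite{cs,jt}]\label{prop:parisi}
Let $\xi(q)=\sum_{p=2}^P\beta_p^2q^p$, and let $H$ be the centered Gaussian process on the unit sphere of $\R^d$ with covariance $\xi(\ip{w}{w'})$. Then
\[
\lim_{d\to\infty}\frac{\E\max_wH(w)}{\sqrt d}=\inf_\zeta\ \frac12\int_0^1\Big(\xi''(q)\zeta(q)+\frac1{\zeta(q)}\Big)dq,
\]
where $\zeta$ ranges over the positive, continuous, concave, nonincreasing functions on $[0,1]$.
\end{proposition}

\begin{proposition}[\cite{bmmp}, concentration of the kernel Gram matrix]\label{prop:gram}
Let $d\le n\le d^2$, and let $x_1,\dots,x_n$ be independent and uniform on the sphere of radius $\sqrt d$. Put $\Theta_{ij}=(\ip{x_i}{x_j}^2-d)/d^2$. Then w.h.p.\ $\|\Theta-I\|_\op\le C\sqrt n/d$.
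\end{proposition}

We need two further facts. First, a $1$-Lipschitz function of any number of independent points, each uniform on the sphere of radius $\sqrt d$, deviates from its mean by $t$ with probability at most $2e^{-ct^2}$. This follows by tensorizing the logarithmic Sobolev inequality \cite{ledoux}. Second, for $k\le l$, the singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$ \cite{ds}. If $n\gg d\gg\log n$, union bounds therefore give, w.h.p.,
\begin{equation}\label{eq:basic}
\max_i\Big|\frac{\|x_i\|}{\sqrt d}-1\Big|=o(1),\qquad \|X\|_\op\le2\sqrt n,\qquad
\max_{|S|\le d}\Big\|\sum_{i\in S}x_ix_i^\top\Big\|_\op\le Cd\log\frac{en}d .
\end{equation}
The same bounds hold after the rows are rescaled to length $\sqrt d$.

\section{An Interpolating Network of Small Weight}\label{sec:upper}

\begin{theorem}\label{thm:upper}
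Let $d\ll n\ll d^2$ and fix $\eps>0$. There is a randomized algorithm such that, w.h.p.\ over $X$, the following holds for every $y\in[-1,1]^n$. In expected polynomial time, the algorithm returns a network $f$ without biases that interpolates $y$, has $\mathcal{O}((n/d)\log^2n)$ neurons, and satisfies
\[
W(f)\le\frac{c_\star\|y\|+\eps\sqrt n}{\sqrt d}.
\]
\end{theorem}

A network without biases is positively homogeneous. We may thus multiply each pair $(x_i,y_i)$ by $\sqrt d/\|x_i\|$, which by \eqref{eq:basic} changes the labels by factors $1+o(1)$. \emph{For the rest of this section, the $x_i$ are uniform on the sphere of radius $\sqrt d$.}

The proof takes five lemmas. The first three determine which variances a Gaussian vector can be given in the directions $x_i$. For $L\ge2$ and a symmetric matrix $B$, define
\[
\PL=\{\Sigma:\ 0\preceq\Sigma\preceq(L/d)I,\ \tr\Sigma=1\},\qquad \Lambda(B)=\max_{\Sigma\in\PL}\tr(\Sigma B).
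\]
The function $\Lambda$ is sublinear and invariant under rotations. If $\tr B=0$, then
\begin{equation}\label{eq:nuclear}
\frac{\|B\|_*}{2d}\le\Lambda(B)\le\frac{L\|B\|_*}{d}.
\end{equation}
For the left inequality, let $S=\operatorname{sign}(B)$ and take $\Sigma=\frac1d\big(I+\frac12(S-\frac{\tr S}{d}I)\big)$. For a vector $v$ of any length, let
\[
M(v)=\sum_iv_i(x_ix_i^\top-I),\qquad \mu(v)=\E\,\Lambda(M(v)),
\]
where $v$ is held fixed in the expectation. Note that $\tr M(v)=0$. Call $v$ \emph{$r$-flat} if $\|v\|^2\ge r\|v\|_\infty^2$.

\begin{lemma}\label{lem:edge}
For every $\eps\in(0,1)$ there are $L\ge2$ and $R\ge1$ such that, for $d\ge R$, every $Rd$-flat vector satisfies $\mu(v)\ge(2-\eps)\sqrt d\,\|v\|$. Moreover, every $r$-flat vector satisfies $\mu(v)\ge\sqrt d\,\|v\|/\sqrt{\lceil Rd/r\rceil}$.
\end{lemma}

\begin{proof}
Consider unit vectors $v$ with $d\to\infty$ and $\sqrt d\,\|v\|_\infty\to0$. We claim that the spectral distribution of $M(v)/\sqrt d$ converges in probability to the semicircle law on $[-2,2]$. This is a weighted form of \cite{baiyin}.

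Let $A_i=v_i(x_ix_i^\top-I)/\sqrt d$, so that $\E A_i=0$ and $\|A_i\|_F^2=v_i^2(d-1)$. Let $Z_i$ be independent centered Gaussian matrices with the same covariances. Rotations act irreducibly on traceless symmetric matrices, so $\sum_iZ_i$ is isotropic on that space, with $\E\|\sum_iZ_i\|_F^2=d-1$. It is therefore the traceless part of a GOE matrix, and it obeys the semicircle law.

Fix a nonreal $z$ and let $F(A)=\frac1d\tr(A-z)^{-1}$. The third derivative of $F$ in a direction $B$ is at most $6\|B\|_F^3/(d|\operatorname{Im}z|^4)$ in modulus. Replacing the $A_i$ by the $Z_i$ one at a time thus changes $\E F$ by $\mathcal{O}(\sqrt d\sum_i|v_i|^3)=o(1)$. Resampling $x_i$ changes $\sum_jA_j$ by at most $2|v_i|\sqrt d$ in nuclear norm, and hence changes $F$ by $\mathcal{O}(|v_i|/\sqrt d)$. By the Efron--Stein inequality, the variance of $F$ is $\mathcal{O}(1/d)$. This proves the claim.

Choose $L$ so that the semicircle law gives $(2-\eps/2,2]$ mass greater than $1/L$. W.h.p.\ at least $d/L$ eigenvalues of $M(v)$ exceed $(2-\eps/2)\sqrt d$, and the normalized projector onto their eigenvectors lies in $\PL$. Since $\Lambda(M(v))\ge0$ always, $\liminf\mu(v)/\sqrt d\ge2-\eps/2$. If no $R$ had the first stated property, counterexamples for $R=1,2,\dots$ would contradict this bound.

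For the second property, concatenate $m=\lceil Rd/r\rceil$ copies of $v$. The result $v'$ is $Rd$-flat, so sublinearity gives $m\mu(v)\ge\mu(v')\ge\sqrt{md}\,\|v\|$.
\end{proof}

The next lemma passes from expectations to all vectors at once, by a net argument in the style of Milman's proof of Dvoretzky's theorem \cite{milman}. Its error term ignores the entries outside $T$, however large they are.

\begin{lemma}\label{lem:uniform}
Fix $L\ge2$ and $\eta>0$. W.h.p., for all $v\in\R^n$ and all $T\subset\{1,\dots,n\}$,
\[
\Lambda(M(v))\ge\mu(v_T)-\eta\sqrt d\,\|v_T\| .
\]
\end{lemma}

\begin{proof}
We have $\tr(M(u)M(v))=d^2u^\top\Theta v$. By Proposition \ref{prop:gram} and \eqref{eq:nuclear}, w.h.p.\ all $u\in\R^n$ satisfy
\begin{equation}\label{eq:frob}
\tfrac12d\|u\|\le\|M(u)\|_F\le2d\|u\|,\qquad \Lambda(M(u))\le2L\sqrt d\,\|u\| .
\end{equation}
Also $\E\|M(u)\|_F^2\le d^2\|u\|^2$, so $\mu$ is a sublinear function with $\mu(u)\le L\sqrt d\,\|u\|$.

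Fix $T$ and condition on the points outside $T$. Let $V$ be the span of the matrices $x_ix_i^\top-I$ with $i\notin T$. By homogeneity it suffices to show that
\begin{equation}\label{eq:goal}
\Lambda(M(u)+B)\ge\mu(u)-\eta\sqrt d
\end{equation}
for all unit vectors $u$ supported on $T$ and all $B\in V$.

Take one pair $(u,B)$. The law of $M(u)$ is invariant under rotations, and a uniformly random rotation of $B$ has mean zero. Jensen's inequality gives $\E\Lambda(M(u)+B)\ge\mu(u)$. For $\Sigma\in\PL$ and points $x,x'$ on the sphere,
\[
|x^\top\Sigma x-x'^\top\Sigma x'|\le(2L/\sqrt d)\,\|x-x'\| .
\]
By Cauchy--Schwarz, $\Lambda(M(u)+B)$ is a $(2L/\sqrt d)$-Lipschitz function of $(x_i)_{i\in T}$. Hence \eqref{eq:goal} holds with $\eta/2$ in place of $\eta$, except with probability $2\exp(-c\eta^2d^2/L^2)$.

If $\|B\|_*>6Ld^{3/2}$, then \eqref{eq:nuclear} and \eqref{eq:frob} give
\[
\Lambda(M(u)+B)\ge\Lambda(B)-\Lambda(M(-u))\ge L\sqrt d\ge\mu(u).
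\]
Cover the remaining $B$ to accuracy $\eta d^{3/2}/(8L)$ in nuclear norm, and the unit vectors $u$ to accuracy $\eta/(8L)$. Both spaces have dimension at most $n$, so this takes $e^{\mathcal{O}(n)}$ pairs. On the event \eqref{eq:frob}, moving to the nearest pair changes the two sides of \eqref{eq:goal} by at most $\eta\sqrt d/2$ in total. A union bound over the pairs and the $2^n$ sets $T$ finishes the proof, because $n\ll d^2$.
\end{proof}

\begin{lemma}[Ellipsoids with prescribed radii]\label{lem:ellipsoid}
For every $\eps\in(0,1)$ there is an $L$ such that, for every fixed $K$, the following holds w.h.p. Whenever $\|z\|\le(2-\eps)\sqrt d$ and $\|z\|_\infty\le K\theta$, some $\Sigma\in\PL$ satisfies
\[
x_i^\top\Sigma x_i=1+z_i\qquad\text{for all }i .
\]
\end{lemma}

\begin{proof}
The vectors $(x_i^\top\Sigma x_i-1)_i$ with $\Sigma\in\PL$ form a compact convex set with support function $\Lambda(M(v))$. So we must show that $\ip vz\le\Lambda(M(v))$ for every $v$.

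Take $L$ and $R$ from Lemma \ref{lem:edge} with accuracy $\eps/4$. Let $\alpha\in(0,1)$ be a constant to be chosen, and put $k=\lfloor\alpha d\rfloor$ and $m=\lceil2R/\alpha\rceil$. Apply Lemma \ref{lem:uniform} with $\eta=\min\{\eps/4,1/(2\sqrt m)\}$.

Fix $v$ and write $\Lambda=\Lambda(M(v))$. Order the entries so that $|v_1|\ge|v_2|\ge\cdots$, and let $s_i$ be the norm of the tail $(v_i,\dots,v_n)$. Let $j_1\le j_2$ be the first indices at which the tail is $k$-flat and $Rd$-flat, respectively. The empty tail counts as flat. The two lemmas give
\begin{equation}\label{eq:tails}
(2-\eps/2)\sqrt d\,s_{j_2}\le\Lambda,\qquad \sqrt d\,s_{j_1}\le2\sqrt m\,\Lambda .
\end{equation}
If the tail at $i$ is not $r$-flat, then $s_i<\sqrt r\,|v_i|$, and so
\[
|v_i|\le\sqrt r\,\frac{s_i^2-s_{i+1}^2}{s_i}\le2\sqrt r\,(s_i-s_{i+1}).
\]
Summing this with $r=Rd$ and with $r=k$ yields
\begin{equation}\label{eq:heads}
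\sum_{j_1\le i<j_2}|v_i|\le2\sqrt{Rd}\,s_{j_1}\le4\sqrt{Rm}\,\Lambda,\qquad
\sum_{i<j_1}|v_i|\le3\sum_{i\le k}|v_i| .
\end{equation}
Indeed, if $j_1>k+1$, the terms with $k<i<j_1$ sum to at most $2\sqrt k\,s_{k+1}\le2k|v_{k+1}|$.

It remains to bound the $k$ largest entries. Let $u_i=\operatorname{sign}(v_i)$ for $i\le k$ and $u_i=0$ otherwise. Then
\begin{align}
\sum_{i\le k}|v_i|
&\stackrel{(i)}{\le}\frac{\tr(M(u)M(v))}{d^2}+\frac{C\sqrt{nk}}d\,\|v\|\notag\\
&\stackrel{(ii)}{\le}\Big(\frac{\|M(u)\|_\op}{d}+\frac{2C\sqrt{nk}}{d}\Big)\frac{\|M(v)\|_*}d
\stackrel{(iii)}{\le}C_0\Big(\log\frac{en}d+\frac{\sqrt\alpha}\theta\Big)\Lambda,\label{eq:top}
\end{align}
with $C_0$ absolute. Here (i) is Proposition \ref{prop:gram}, (ii) uses \eqref{eq:frob} and $\|\cdot\|_F\le\|\cdot\|_*$, and (iii) uses \eqref{eq:basic} and \eqref{eq:nuclear}. Combining \eqref{eq:tails}, \eqref{eq:heads} and \eqref{eq:top},
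\[
\ip vz\le\|z\|\,s_{j_2}+K\theta\sum_{i<j_2}|v_i|
\le\Big(1-\frac\eps4+3C_0K\sqrt\alpha+K\theta\Big(4\sqrt{Rm}+3C_0\log\frac{en}d\Big)\Big)\Lambda .
\]
Choose $\alpha$ so that $3C_0K\sqrt\alpha\le\eps/8$. The last term tends to zero because $n\gg d$.
\end{proof}

We now use these covariances to draw a neuron whose mean output follows the labels. Let $S_N=\frac1N\sum_{k=0}^{N-1}\gamma(k/N)$. Since $\gamma$ is increasing and integrable, $S_N\to\kappa$.

\begin{lemma}\label{lem:neuron}
Fix $\eps\in(0,1)$ and an integer $N\ge1$. W.h.p.\ over $X$, for every $y\in[-1,1]^n$ one can sample in polynomial time a vector $w$ such that $\E\|w\|^2=1$, $\E e^{t\ip w{x_i}}\le e^{t^2}$ for all $t$ and $i$, and
\[
\E\,\sigma(\ip w{x_i})=\frac1{\sqrt{2\pi}}+\Big(1-\frac\eps2\Big)S_N\frac{\theta y_i}{\rho}+o(\theta),\qquad \rho=\frac{\|y\|}{\sqrt n}+\eps .
\]
The expectations are over the sampler alone.
\end{lemma}

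\begin{proof}
For $0\le k<N$ let $t_k=k/N$ and $\psi_k=\varphi_{1-t_k}/\gamma(t_k)$. A Gaussian integral gives $\E\varphi_{1-t}(\sqrt t\,g)^2=\gamma(t)^2$. Thus
\begin{equation}\label{eq:psi}
\E\,\psi_k(\sqrt{t_k}\,g)^2=1,\qquad 0\le\psi_k\le\sqrt N,\qquad \psi_k^2\text{ is }\mathcal{O}(1)\text{-Lipschitz}.
\end{equation}
We work on the events of \eqref{eq:basic} and of Lemma \ref{lem:ellipsoid} with $K=2\sqrt N/\eps$.

\emph{The sampler.} Start from $w_0=0$. Given $w_k$, set
\[
s_{ki}=\ip{w_k}{x_i},\qquad Q_k=\frac1n\sum_iy_i^2\,\psi_k(s_{ki})^2,\qquad
z_{ki}=(2-\eps)\frac{\theta y_i}\rho\,\psi_k(s_{ki})\,\mathbf 1\{Q_k\le\rho^2\}.
\]
Then $\|z_k\|\le(2-\eps)\sqrt d$ and $\|z_k\|_\infty\le K\theta$. By Lemma \ref{lem:ellipsoid}, the convex quadratic $\sum_i(x_i^\top\Sigma x_i-1-z_{ki})^2$ has minimum zero on $\PL$. Projected gradient descent finds, in polynomial time, a point $\Sigma_k\in\PL$ where it is at most $n^{-2}$. Hence $\tilde z_{ki}=x_i^\top\Sigma_kx_i-1$ is within $1/n=o(\theta)$ of $z_{ki}$. Draw a fresh $\omega_k\sim\mathcal{N}(0,I_d)$ and let
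\[
w_{k+1}=w_k+N^{-1/2}\,\Sigma_k^{1/2}\omega_k .
\]
The output is $w=w_N$. Since $\tr\Sigma_k=1$, we have $\E\|w\|^2=1$. Given the past, $s_{k+1,i}-s_{ki}$ is centered Gaussian with variance $(1+\tilde z_{ki})/N\le2/N$. This gives the exponential moment bound.

\emph{The indicator is rarely zero.} Write $s_{k+1,i}-s_{ki}=\sqrt{(1+\tilde z_{ki})/N}\,g_{ki}$. Each $g_{ki}$ is standard normal and independent of the past. So $\tilde s_{ki}=N^{-1/2}\sum_{l<k}g_{li}$ has law $\mathcal{N}(0,t_k)$, and $\E(s_{ki}-\tilde s_{ki})^2=\mathcal{O}(\theta^2)$. Define $\tilde Q_k$ like $Q_k$, with $\tilde s$ in place of $s$. By \eqref{eq:psi},
\[
\E\tilde Q_k=\|y\|^2/n,\qquad \E|Q_k-\tilde Q_k|=\mathcal{O}(\theta).
\]
For $l<k$, the conditional mean of $\tilde Q_k$ given $\omega_0,\dots,\omega_l$ is $\frac1n\sum_iy_i^2\chi(\tilde s_{l+1,i})$, where $\chi$ is a Gaussian smoothing of $\psi_k^2$. As a function of $\omega_l$, this has Lipschitz constant
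\[
\mathcal{O}\big(n^{-1/2}\,\|X\|_\op\,\|\Sigma_l\|_\op^{1/2}\big)=\mathcal{O}(d^{-1/2}).
\]
The Gaussian Poincar\'e inequality, applied to each martingale increment, gives $\operatorname{Var}\tilde Q_k=\mathcal{O}(1/d)$. As $\rho^2\ge\|y\|^2/n+\eps^2$, the event $Q_k>\rho^2$ has probability $o(1)$. Using \eqref{eq:psi} again,
\begin{equation}\label{eq:second}
\E\big[\psi_k(s_{ki})^2\,\mathbf 1\{Q_k\le\rho^2\}\big]=1+o(1).
\end{equation}

\emph{The mean output.} Let $U(v,s)=\E\sigma(s+\sqrt v\,g)$. Then $U(0,s)=\sigma(s)$, $U(1,0)=1/\sqrt{2\pi}$, $\partial_vU=\varphi_v(s)/2$ and $|\partial_v^2U|\le Cv^{-3/2}$. Therefore
\begin{align*}
\E\sigma(s_{Ni})-\frac1{\sqrt{2\pi}}
&\stackrel{(i)}{=}\sum_{k<N}\E\big[U(1-t_k+\tilde z_{ki}/N,\,s_{ki})-U(1-t_k,\,s_{ki})\big]\\
&\stackrel{(ii)}{=}\frac1{2N}\sum_{k<N}\gamma(t_k)\,\E\big[z_{ki}\,\psi_k(s_{ki})\big]+o(\theta)\\
&\stackrel{(iii)}{=}\Big(1-\frac\eps2\Big)S_N\frac{\theta y_i}\rho+o(\theta).
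\end{align*}
In (i) we telescope $U(1-k/N,s_{ki})$ and use that Gaussian variances add. Step (ii) is Taylor's formula in $v$, with $1-t_k\ge1/N$ and $\tilde z_{ki}=z_{ki}+o(\theta)=\mathcal{O}(\theta)$. Step (iii) is \eqref{eq:second}.
\end{proof}

The last lemma removes a tiny residual. It is a variant of Baum's construction \cite{baum}, as adapted to the ReLU in \cite{belm}.

\begin{lemma}\label{lem:baum}
W.h.p., every $r\in\R^n$ is interpolated by a network without biases that has $\mathcal{O}(n/d)$ neurons and weight at most $8n^5\|r\|_\infty$. It can be found in polynomial time.
\end{lemma}

\begin{proof}
Split the indices into $\mathcal{O}(n/d)$ fixed blocks of size at most $d/4$. For each block, choose a unit vector $u$ orthogonal to its points and depending only on them. For $j$ outside the block, $\ip u{x_j}$ has density at most one. So w.h.p., for all blocks, $|\ip u{x_j}|\ge n^{-3}$ outside the block, and the rows in the block have smallest singular value at least $\sqrt d/5$.

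Assume $\|r\|_\infty=1$. For each block, find $v_+$ and $v_-$ of norm at most $3$ with $\ip{v_\pm}{x_i}=\sigma(\pm r_i)$ on the block. With $\tau=n^{-4}$, consider
\[
\frac1\tau\sum_{e=\pm1}\Big[\sigma(\ip{u+e\tau v_+}x)-\sigma(\ip{u+e\tau v_-}x)\Big].
\]
The quantity $\sigma(a+b)+\sigma(a-b)$ equals $|b|$ if $a=0$, and $2\sigma(a)$ if $|b|\le|a|$. Hence this network equals $r_i$ on the block and vanishes at the other data points. Its weight is at most $8n^4$. Now sum over the blocks.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Intuition:} The ReLU is convex, so raising the variance of $\ip w{x_i}$ raises the mean output at $x_i$. Lemma \ref{lem:neuron} spends the available variance on the points that are currently near the kink. Each neuron then carries a signal of size $\theta$ under noise of size one, and averaging about $\theta^{-2}$ of them, as in Maurey's empirical method \cite{pisier}, brings out the labels.

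Let $\eps\le1/2$, and choose $N$ with $S_N\ge(1-\eps)\kappa$. Draw $w_1^+,\dots,w_m^+$ from Lemma \ref{lem:neuron} with labels $y$, and $w_1^-,\dots,w_m^-$ with labels $-y$, all independently. Put
\[
f_0(x)=\frac Am\sum_{j=1}^m\big[\sigma(\ip{w_j^+}x)-\sigma(\ip{w_j^-}x)\big],\qquad A=\frac{\rho}{(2-\eps)S_N\theta}.
\]
Then $\E f_0(x_i)=y_i+o(1)$ and $\E W(f_0)\le2A$. The centered summands are subgaussian with an absolute constant, and $A\le C/\theta$. So with $m=\lceil C\eps^{-2}\theta^{-2}\log n\rceil$, we have $\|f_0(X)-y\|_\infty\le\eps$ with probability at least $1-1/n$. By Markov's inequality, $W(f_0)\le2(1+\eps)A$ with probability at least $\eps/2$. Both conditions can be checked, and we redraw until they hold. After $\mathcal{O}(1)$ expected trials,
\begin{equation}\label{eq:round}
\|f_0(X)-y\|_\infty\le\eps,\qquad W(f_0)\le\frac1\theta\Big(c_\star\frac{\|y\|}{\sqrt n}+C\eps\Big).
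\end{equation}

This procedure works for all labels in $[-1,1]^n$, including those that depend on $X$. In round $j\ge1$, apply it to the current residual divided by $\eps^j$, and add $\eps^j$ times the result to the network. Round $j$ adds weight at most $C\eps^j/\theta$, so these rounds together add at most $2C\eps/\theta$. After $\lceil6\log_2n\rceil$ rounds, the residual is at most $n^{-6}$ in every coordinate. Lemma \ref{lem:baum} removes it with weight at most $8/n$.

The final network interpolates $y$ and has $\mathcal{O}((n/d)\log^2n)$ neurons. Its weight is at most $(c_\star\|y\|+C\eps\sqrt n)/\sqrt d$. Rescaling $\eps$ completes the proof.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $n\gg d\gg\log n$, fix $\eps>0$, and let $y\in[-1,1]^n$ be independent of $X$. W.h.p., every network that interpolates $y$, of any width and with any biases, satisfies
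\[
W(f)\ge\frac{c_\star\|y^\circ\|-\eps\sqrt n}{\sqrt d}.
\]
If moreover $n\gg d^2$, the same holds with $2.7$ in place of $c_\star$.
\end{theorem}

The output bias is free. We may therefore condition on $y$ and center it, so that $y\in[-2,2]^n$ is deterministic and $\sum_iy_i=0$. We treat the two claims together, assuming $n\gg d^\ell$ with $\ell\in\{1,2\}$. Put
\[
\kappa_1=\kappa,\qquad \kappa_2=\kappa-\frac{3\sqrt{2\pi}}{64}<\frac1{2.7}.
\]
Let $\sigma_b(s)=\sigma(s+b)-\E\sigma(g+b)$. Expand it in orthonormal Hermite polynomials as $\sigma_b=\sum_{p\ge1}\hat\sigma_p(b)h_p$, and let $\sigma_b^>$ be the part of degree greater than $\ell$. The coefficients are $1$-Lipschitz in $b$, and $\sum_p\hat\sigma_p(b)^2\le1$. Let $\mathcal U$ be the set of pairs $(w,b)$ with $\|w\|=1$ and $|b|\le2\sqrt d$. We need three lemmas.

\begin{lemma}\label{lem:field}
Let $H_b$ be the centered Gaussian process on the unit sphere with covariance $\xi_b(\ip w{w'})$, where $\xi_b(q)=\sum_{p>\ell}\hat\sigma_p(b)^2q^p$. Then $\sup_{b\in\R}\E\max_wH_b(w)\le(\kappa_\ell+o(1))\sqrt d$.
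\end{lemma}

\begin{proof}
If $g,g'$ are standard normals with correlation $q$, then $\E\sigma_b(g)\sigma_b(g')=\sum_p\hat\sigma_p(b)^2q^p$. By Gaussian integration by parts, the second derivative of this in $q$ is the density of $(g,g')$ at $(-b,-b)$. That density is $\gamma(q)^2e^{-b^2/(1+q)}$. For $\ell=1$ we conclude that $\xi_b''\le\gamma^2$ on $[0,1)$. For $\ell=2$ the value at $q=0$ is subtracted, and so
\[
\gamma(q)^2-\xi_b''(q)\ge\frac{1-e^{-b^2/2}+e^{-b^2}}{2\pi}\ge\frac3{8\pi}.
\]

The function $1/\gamma=\sqrt{2\pi}(1-q^2)^{1/4}$ is concave and nonincreasing. Take $\zeta=1/\gamma+s$ in Proposition \ref{prop:parisi} and let $s\downarrow0$. For any polynomial $\xi$ obeying the above bound on $\xi''$, the limit in that proposition is at most
\begin{equation}\label{eq:trial}
\frac12\int_0^1\Big(\frac{\xi''}\gamma+\gamma\Big)=\kappa-\frac12\int_0^1\frac{\gamma^2-\xi''}\gamma\le\kappa_\ell .
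\end{equation}
For $\ell=2$ we used $\int_0^1(1-q^2)^{1/4}dq\ge\pi/4$.

It remains to reduce to polynomials, uniformly in $b$. Since $1-q^p\le p(1-q)$ on $[-1,1]$, the Sudakov--Fernique inequality shows that a process with covariance $\sum_p\beta_p^2q^p$ has expected maximum at most $(d\sum_pp\beta_p^2)^{1/2}$. With $q=1-1/P$,
\[
\sum_{p>P}p\,\hat\sigma_p(b)^2\le2\sum_{p\ge2}p\,\hat\sigma_p(b)^2(1-q^{p-1})\le2\int_q^1\gamma^2,
\]
which tends to zero as $P\to\infty$. Write $H_b=\sum_{p>\ell}\hat\sigma_p(b)H^{(p)}$, with independent processes $H^{(p)}$ of covariance $q^p$. Given any sequence $b=b(d)$, pass to a subsequence along which the first $P$ coefficients converge. Replace them by their limits and drop the others. This changes $\E\max H_b/\sqrt d$ by at most $(2\int_q^1\gamma^2)^{1/2}+o(1)$. The resulting polynomial inherits the bound on $\xi''$, so \eqref{eq:trial} applies. Now let $P\to\infty$.
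\end{proof}

\begin{lemma}\label{lem:univ}
We have
\[
\sup_{(w,b)\in\mathcal U}\Big|\sum_iy_i\,\sigma_b^>(\ip w{x_i})\Big|\le\kappa_\ell\sqrt d\,\|y\|+o_P(\sqrt{nd}).
\]
\end{lemma}

\begin{proof}
We apply Lindeberg's method to a smoothed maximum, as in \cite{chatterjee}. For $u=(w,b)$, put $Y_i(u)=\sigma_b^>(\ip w{x_i})$ and $Y=\sum_iy_iY_i$. Since $y$ can be replaced by $-y$, it suffices to bound $\sup Y$.

\emph{Discretization.} Fix $\delta\in(0,1/2)$. Let $\mathcal U_\delta$ be the product of a $\delta$-net of the sphere and a $\delta$-grid of biases, so that $\log|\mathcal U_\delta|\le Cd\log(1/\delta)$. The process $\sum_iy_i\sigma_b(\ip w{x_i})$ has subgaussian increments with parameter $C\sqrt n(\|w-w'\|+|b-b'|)$. By Dudley's inequality \cite{lt}, its expected oscillation at scale $\delta$ is at most $C\delta\sqrt{nd\log(1/\delta)}$. It differs from $Y$ by the first $\ell$ of the terms
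\[
\hat\sigma_1(b)\,\Big\langle w,\sum_iy_ix_i\Big\rangle,\qquad \frac{\hat\sigma_2(b)}{\sqrt2}\,w^\top\Big(\sum_iy_i(x_ix_i^\top-I)\Big)w .
\]
By Bernstein's inequality and a net, the vector and the matrix here have expected norm at most $C\sqrt{nd}$. So $Y$ obeys the same oscillation bound. As $\delta$ is arbitrary, Markov's inequality reduces the claim to a bound for the maximum over $\mathcal U_\delta$, with $\delta$ fixed.

\emph{Gaussian replacement.} Fix $B$, let $\beta=B\theta$, and put $F(V)=\beta^{-1}\log\sum_{u\in\mathcal U_\delta}e^{\beta V(u)}$. Then
\[
0\le F(V)-\max_{\mathcal U_\delta}V\le C\sqrt{nd}\,\log(1/\delta)/B .
\]
Let $Z_i$ be independent centered Gaussian vectors with the covariance of $Y_i$. Let $D$ stand for $Y_i$ or $Z_i$. In both cases $\E e^{c|D(u)|}\le C$ for all $u$. Let $V$ be independent of $D$, and let $[\,\cdot\,]_s$ denote the average over $u$ with weights proportional to $e^{\beta(V+sD)(u)}$. The first and third derivatives of $s\mapsto F(V+sD)$ are bounded by $[\,|D|\,]_s$ and $8\beta^2[\,|D|^3]_s$. For $k\le3$, Jensen's inequality gives
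\[
\sup_{|s|\le2}[\,|D|^k]_s\le\big[\,|D|^ke^{2\beta|D|}\big]_0\,\big[e^{2\beta|D|}\big]_0 .
\]
The weights in $[\,\cdot\,]_0$ are independent of $D$, and $\beta\to0$. By Cauchy--Schwarz, the right side has expectation at most $C$.

Replacing the $Y_i$ by the $Z_i$ one at a time therefore changes $\E F$ by at most $Cn\beta^2=CB^2d=o(\sqrt{nd})$. The first derivative bound and the Efron--Stein inequality give $\operatorname{Var}F(Y)\le Cn=o(nd)$. Since $B$ is arbitrary,
\[
\max_{\mathcal U_\delta}Y\le\|y\|\,\E\max_{\mathcal U_\delta}Z_1+o_P(\sqrt{nd}).
\]
For each grid value $b$, the process $Z_1(\cdot,b)$ is a restriction of $H_b$, and its maximum is $1$-subgaussian about its mean. There are $\mathcal{O}(\sqrt d)$ grid values. Lemma \ref{lem:field} thus gives $\E\max Z_1\le(\kappa_\ell+o(1))\sqrt d+\mathcal{O}(\sqrt{\log d})$.
\end{proof}

\begin{lemma}\label{lem:cert}
There is a vector $\lambda$, depending on $X$, such that
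\[
\sum_i\lambda_i=0,\qquad \|\lambda-y\|=o_P(\sqrt n),\qquad \|\lambda\|_\A^*\le\kappa_\ell\sqrt d\,\|y\|+o_P(\sqrt{nd}).
\]
\end{lemma}

\begin{proof}
For a fixed polynomial $p$ of degree at most two and a set $I$ of indices, let
\[
\Delta(p,I)=\sup_{(w,b)\in\mathcal U}\Big|\sum_{i\in I}\Big(p(x_i)\sigma_b(\ip w{x_i})-\E_x\big[p(x)\sigma_b(\ip wx)\big]\Big)\Big| .
\]
With independent random signs $e_i$, symmetrization and contraction \cite{lt} give
\begin{equation}\label{eq:mult}
\E\Delta(p,I)\le C\,\E\Big\|\sum_{i\in I}e_ip(x_i)x_i\Big\|+C\sqrt d\ \E\Big|\sum_{i\in I}e_ip(x_i)\Big|\le C\sqrt{nd}\,\|p\|_{L^2}.
\end{equation}
The last step uses Cauchy--Schwarz and the hypercontractive bound $\|p\|_{L^4}\le3\|p\|_{L^2}$.

Split the indices into nearly equal halves $I_1$ and $I_2$. Let $(\Phi_k)$ be the orthonormal Hermite polynomials on $\R^d$ of degrees $1$ to $\ell$. There are at most $2d^\ell$ of them. For $a=1,2$, define
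\[
p_a(x)=\frac1{|I_a|}\sum_{j\notin I_a}y_j\sum_k\Phi_k(x_j)\Phi_k(x).
\]
Then $p_a$ is independent of the points in $I_a$, and $\E\|p_a\|_{L^2}^2\le Cd^\ell/n\to0$. For a unit vector $w$, the projection of $\sigma_b(\ip w\cdot)$ onto the span of the $\Phi_k$ is $(\sigma_b-\sigma_b^>)(\ip w\cdot)$. Hence
\begin{equation}\label{eq:cancel}
|I_a|\,\E_x\big[p_a(x)\sigma_b(\ip wx)\big]=\sum_{j\notin I_a}y_j\,(\sigma_b-\sigma_b^>)(\ip w{x_j}).
\end{equation}
For $i\in I_a$, set $\lambda_i=y_i-p_a(x_i)+\nu$, where $\nu$ is the average of the $n$ numbers $p_a(x_i)$. Then $\sum_i\lambda_i=0$, $\nu=o_P(1)$ and $\|\lambda-y\|=o_P(\sqrt n)$.

W.h.p.\ all $\|x_i\|\le2\sqrt d$. On the data, a neuron with $|b|>2\sqrt d$ then differs by a constant from one with $|b|=2\sqrt d$. Since $\lambda$ annihilates constants, \eqref{eq:cancel} yields
\[
\|\lambda\|_\A^*=\sup_{\mathcal U}\Big|\sum_i\lambda_i\sigma_b(\ip w{x_i})\Big|
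\le\sup_{\mathcal U}\Big|\sum_iy_i\sigma_b^>(\ip w{x_i})\Big|+\sum_{a=1,2}\big(\Delta(p_a,I_a)+|\nu|\,\Delta(1,I_a)\big).
\]
The last sum is $o_P(\sqrt{nd})$ by \eqref{eq:mult}, and Lemma \ref{lem:univ} bounds the first term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\lambda$ be as in Lemma \ref{lem:cert}, let $s=\|y\|/\sqrt n$, and fix $\eta>0$. By \eqref{eq:duality}, w.h.p.\ every interpolant satisfies
\[
\theta\,W(f)\ge\frac{s^2-\eta^2}{\kappa_\ell s+\eta}\ge\frac s{\kappa_\ell}-\frac\eta{\kappa_\ell^2}-\eta .
\]
Taking $\eta$ small proves both claims.
\end{proof}

\subsection{Remarks}

Apply Theorem \ref{thm:upper} to $y^\circ/2$, double the network, and add the output bias $\bar y$. Together with Theorem \ref{thm:lower}, this shows that for $d\ll n\ll d^2$ and labels independent of $X$, the minimum weight is $(c_\star\|y^\circ\|+o_P(\sqrt n))/\sqrt d$. For random signs it is $(c_\star+o_P(1))\sqrt{n/d}$. Since the upper bound holds for all labels at once, this is also the cost of the worst labeling by signs. Hidden biases do not lower the leading term.

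The width is optimal up to the factor $\log^2n$. A network with $m$ neurons has $m(d+2)+1$ parameters, and generic real labels need at least $n$.

With $N=1$, the construction draws each neuron from a single Gaussian distribution and gives the constant $\sqrt{2\pi}\approx2.507$. The adaptive steps lower it to $c_\star$. The two bounds meet because $1/\gamma$ is concave, which is the condition under which incremental optimization reaches the ground state of a spherical spin glass \cite{subag}.

\subsection{Training with Weight Decay}

In practice the interpolation constraint is usually replaced by a loss, and one minimizes
\[
\mathcal L_\beta(f)=\tfrac12\|y-f(X)\|^2+\beta\,W(f)
\]
over networks of all widths. The multiples of a single interpolant nearly solve this problem for every $\beta$.

\begin{corollary}
Let $d\ll n\ll d^2$, and fix $\eps>0$ and $s_0>0$. Let $y\in[-1,1]^n$ be independent of $X$, with $\|y^\circ\|\ge s_0\sqrt n$. W.h.p., one can compute in expected polynomial time a network $\hat f$ such that, for all $\beta>0$,
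\[
\min_{t\in[0,1]}\mathcal L_\beta(\bar y+t\hat f)\le(1+\eps)\inf_f\mathcal L_\beta(f).
\]
\end{corollary}

\begin{proof}
Fix $\eta>0$. Theorem \ref{thm:upper} gives an interpolant $\hat f$ of $y^\circ$ with $\kappa\sqrt d\,W(\hat f)\le(1+\eta)\|y^\circ\|$. For any network $f$, put $e=\|y-f(X)\|$ and $u=\kappa\sqrt d\,W(f)$. Let $\lambda$ be the vector of Lemma \ref{lem:cert} for $y^\circ$. By \eqref{eq:duality},
\[
\ip\lambda{y^\circ}=\ip\lambda y\le\|\lambda\|\,e+\|\lambda\|_\A^*\,W(f).
\]
So w.h.p.\ $\|y^\circ\|\le(1+\eta)(e+u)$ for all $f$. Take $t=u/(e+u)$. The network $\bar y+t\hat f$ has residual norm $(1-t)\|y^\circ\|\le(1+\eta)e$, and weight at most $(1+\eta)^2W(f)$. Its objective is therefore at most $(1+\eta)^2\mathcal L_\beta(f)$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For $d\ll n\ll d^2$, we found the exact leading term of the weight that a two-layer ReLU network needs to memorize random data. We also showed that this weight, and the optimum of the weight decay objective, can be approached in polynomial time. The upper bound holds for all bounded labels. Optimality is claimed only for labels independent of the inputs, since structured labels can be much cheaper. We do not determine the constant when $n$ is proportional to $d$ or at least of order $d^2$, and we do not show that gradient descent attains $c_\star$.

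\end{document}
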